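# Short Proofs of the Bickel–Ritov Plug-In Theorems

Claude

*Autonomous unpublished manuscript*

When can one estimator of a curve converge at the best nonparametric rate and also give, by substitution, good estimators of many linear functionals? Bickel and Ritov showed that, in the white noise model on a Sobolev ellipsoid, no such estimator is uniformly $\sqrt n$-consistent for all linear functionals of norm one. They also showed that efficient substitution is possible if the rate is slower than $n^{-1/2}$ and the efficient estimators of the functionals admit a uniform finite dimensional approximation. We give short proofs of both theorems under the original assumptions. The first uses counting and a two-point change of measure, and the second uses one projection on a convex set. Jensen's inequality then gives the positive result for a square integrable density and any Donsker class with square integrable envelope. For quadrants it holds uniformly over $L_2$-bounded sets of densities.

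*AMS subject classifications.* 62G07, 62G20, 62G30.

*Key words and phrases.* Plug-in property, efficient estimator, Donsker class, convex projection.

## 1. Introduction

Suppose that an i.i.d. sample $X_1,\dots,X_n$ lets us estimate a function $\vartheta$, in a Hilbert norm, at the minimax rate $r_n$, where $\sqrt n\,r_n\to\infty$. Suppose also that each functional $\tau$ in a family $\mathcal T$ has an efficient estimator $\tilde\tau_n$. Is there a single $\hat\vartheta_n$ with

$$\|\hat\vartheta_n-\vartheta\|=O_p(r_n),\qquad \sup_{\tau\in\mathcal T}|\tau(\hat\vartheta_n)-\tilde\tau_n|=o_p(n^{-1/2})\,?\tag{1.1}$$

Bickel and Ritov (2003), henceforth BR, call it an efficient plug-in estimator, or efficient PIE. In the basic example $\vartheta$ is a density, and we ask that the integral of $\hat\vartheta_n$ reproduce the empirical distribution function up to $o_p(n^{-1/2})$.

The main theorem of BR, their Theorem 4.1, gives general conditions for (1.1). Their Theorem 4.2 applies it to classes with a finite bracketing integral, such as the quadrants. Their Theorem 3.2 shows that some restriction on $\mathcal T$ is needed. (Numbers refer to the technical report version.) We prove all three, and use none of their lemmas.

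For the negative theorem, BR derive a bias–variance bound from the information inequality and sum it over a hyperrectangle. We need only the parameter $0$ and a parameter with one nonzero coordinate.

For the existence theorem, BR minimize a weighted sum of two losses and bound both at an unobservable comparison point. We keep their comparison point, which is essentially what their hypothesis provides. The rest of the argument becomes the remark that projection on a convex set is a contraction. The conclusion is also sharper: the loss of the preliminary estimator increases by at most $o_p(r_n)$.

The largest saving is in the passage to densities. There BR use a projection weighted by the density, which requires a regularity condition (their A4), two lemmas and a transfer of entropy bounds. Ordinary conditional expectation and Jensen's inequality replace all of these.

Several ingredients have precedents. A finite dimensional form of our projection is the quadratic program in Section 5 of BR, proposed there under further approximation conditions. Giné and Nickl (2009; 2010, Remark 1) confine kernel and wavelet estimators to a band of width $o(n^{-1/2})$ about the empirical distribution function. Our change of measure is the classical contiguity argument against superefficiency, close to the constrained risk inequality of Brown and Low (1996). Related devices give the trade-offs of Cai, Low and Zhao (2007) between global and local risk, and those of Derumigny and Schmidt-Hieber (2023) between bias and variance.

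Other work establishes the plug-in property for particular estimators and classes; see Nickl (2007), Giné and Nickl (2008) and Sriperumbudur (2016). We know of no earlier simplification of the general theorems.

Throughout, the true law $P$ ranges over a set $\mathcal P$, which may consist of one law. The symbols $o_p$, $O_p$ and the phrase "with probability tending to one" are uniform over $\mathcal P$, in assumptions and conclusions alike. This is how we read the $o_{\mathcal P}$ of BR. Their estimator, like ours, uses a numerical sequence $b_n\to0$ that depends on $\mathcal P$. Probabilities and expectations are outer ones where necessary.

Section 2 shows the idea in the simplest case. Section 3 proves the negative theorem and Section 4 the positive ones. Section 5 discusses the choice of $b_n$ and variants of the estimator.

## 2. The distribution function

Let $P$ have a density $p\in L_2(\mathbb R)$ and distribution function $F$. Let $P_n$ and $F_n$ be their empirical versions. Cut the line into $M$ intervals $B$ of probability $1/M$, and rescale $p$ to have the observed mass on each:

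$$q=p\sum_B\frac{P_n(B)}{P(B)}\,\mathbf 1_B.\tag{2.1}$$

For fixed $M$ we have $\|q-p\|_2=O_p(n^{-1/2})$.

Write $\sqrt n(F_n-F)=U_n\circ F$, where $U_n$ is a uniform empirical process. If $F_q$ is the distribution function of $q$, then $\sqrt n(F_q-F)$ is obtained by replacing $U_n$ with its linear interpolant at the points $j/M$. Hence $\sqrt n\sup|F_q-F_n|$ is at most the modulus of continuity of $U_n$ at $1/M$, which is small for large $M$ and $n$.

So a very narrow band about $F_n$ contains the integral of a density much closer to $p$ than $r_n$. We cannot compute $q$. But the densities whose integrals lie in the band form a known convex set, and we can project any estimator on it. Section 4 carries this out in general.

## 3. Limits to "plug-in"

Let $X_{ij}=\vartheta_j+\varepsilon_{ij}$ for $i\le n$ and $j\ge1$, with independent $N(0,1)$ errors. Fix $\alpha>0$ and put

$$\Theta=\Big\{\vartheta:\sum_j j^{2\alpha}\vartheta_j^2\le1\Big\},\qquad r_n=n^{-\alpha/(2\alpha+1)}.$$

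For an estimator $\hat\vartheta_n$ and $h\in\ell_2$, let

$$L_n(\vartheta,h)=r_n^{-2}\|\hat\vartheta_n-\vartheta\|^2+n\langle h,\hat\vartheta_n-\vartheta\rangle^2 .$$

**Definition 3.1.** The estimator is a *weak PIE* if $L_n(\vartheta,h)$ is bounded in $P_\vartheta$-probability as $n\to\infty$, uniformly in $\vartheta\in\Theta$ and $\|h\|\le1$.

**Theorem 3.1.** *In this model some estimator has $\sup_\Theta E_\vartheta\|\hat\vartheta_n-\vartheta\|^2=O(r_n^2)$. But if an estimator satisfies $\|\hat\vartheta_n\|=O_p(r_n)$ under $\vartheta=0$, then for every $K>0$*

$$\sup_{\vartheta\in\Theta,\ j\ge1}P_\vartheta\big(\sqrt n\,|\hat\vartheta_{nj}-\vartheta_j|>K\big)\to1.\tag{3.1}$$

*Consequently there is no weak PIE, and every sequence of estimators has*

$$\sup_{\vartheta\in\Theta,\ \|h\|\le1}E_\vartheta L_n(\vartheta,h)\to\infty.\tag{3.2}$$

**Proof.** Estimate the first $m=\lceil n^{1/(2\alpha+1)}\rceil$ coordinates by their sample means and the others by $0$. The risk is at most $m/n+m^{-2\alpha}=O(r_n^2)$.

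For (3.1), let $a=2K/\sqrt n$ and $J=\lfloor a^{-1/\alpha}\rfloor$. If $e_j$ is the $j$th unit vector, then $ae_j\in\Theta$ for $j\le J$. Let $A_j=\{|\hat\vartheta_{nj}|\ge a/2\}$. Under $\vartheta=0$,

$$\frac1J\sum_{j\le J}\mathbf 1_{A_j}\le\frac{4\|\hat\vartheta_n\|^2}{a^2J}=O_p\big(n^{1/(2\alpha+1)-1/(2\alpha)}\big)=o_p(1).$$

The left side is at most $1$, so its mean tends to $0$. Thus $P_0(A_j)\to0$ for some $j=j_n\le J$.

The likelihood ratio of $ae_j$ to $0$ has second moment $e^{na^2}=e^{4K^2}$ under $P_0$. By Cauchy–Schwarz,

$$P_{ae_j}(A_j)\le e^{2K^2}P_0(A_j)^{1/2}\to0.$$

Outside $A_j$ we have $\sqrt n\,|\hat\vartheta_{nj}-a|>K$. This proves (3.1), which excludes a weak PIE.

Finally, suppose the supremum in (3.2) is at most $c$ along a subsequence. Then the argument for (3.1) applies along that subsequence, while Markov's inequality bounds the probabilities in (3.1) by $c/K^2$. Taking $K^2>c$ gives a contradiction. ∎

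**Remark.** The same argument treats expectations of bounded functions. Consider the densities on $[0,1]$ of the form $1+\sum_j\vartheta_j\varphi_j$, with $\vartheta\in\Theta$ and $\varphi_j(x)=\sqrt2\cos\pi jx$. Put $\hat\vartheta_{nj}=\int\varphi_j\hat p_n$. Bessel's inequality gives $\|\hat\vartheta_n\|\le\|\hat p_n-1\|_2$. For large $n$, $1+a\varphi_j$ is a density, and the likelihood ratio has second moment $(1+a^2)^n\le e^{4K^2}$. So (3.1) holds for every $\hat p_n$ that has $L_2$ rate $r_n$ at the uniform density.

## 4. Optimal rates with efficient plug-in

### 4.1. Main results

Let $\Theta$ be a linear subspace of a Hilbert space $\mathcal S$, and let $\vartheta_0\in\Theta$ be the true parameter. Let $\mathcal H$ be a subset of a linear space $\mathbb H$, and let $\rho:\Theta\times\mathbb H\to\mathbb R$ be bilinear. We do not assume that $\Theta$ is closed or that $\rho$ is continuous. Given efficient estimators $\hat\rho(h)$ of $\rho(\vartheta_0;h)$, write

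$$Z_n(h)=\sqrt n\,\{\hat\rho(h)-\rho(\vartheta_0;h)\},\qquad D_n(\vartheta)=\sqrt n\,\sup_{h\in\mathcal H}|\hat\rho(h)-\rho(\vartheta;h)|.$$

**Definition 4.1.** An estimator $\hat\vartheta_n$ is an *efficient PIE* if $\|\hat\vartheta_n-\vartheta_0\|=O_p(r_n)$ and $D_n(\hat\vartheta_n)=o_p(1)$.

For each $M$ we are given orthonormal $g_{M1},\dots,g_{MM}\in\Theta$, and $h_{M1},\dots,h_{MM}\in\mathbb H$ with $\rho(g_{Mi};h_{Mj})=\delta_{ij}$. They are allowed to depend on $P$. Let $\Pi_Mh$ be the member of the span of the $h_{Mj}$ for which $\rho(g_{Mi};h-\Pi_Mh)=0$ for all $i$. Explicitly,

$$\Pi_Mh=\sum_{j\le M}\rho(g_{Mj};h)\,h_{Mj}.\tag{4.1}$$

The assumptions are those of BR.

**A1:** $\hat\rho$ is linear, and $\sup_{h\in\mathcal H}|Z_n(h-\Pi_{M_n}h)|=o_p(1)$ whenever $M_n\to\infty$.

**A2:** A preliminary estimator $\tilde\vartheta_n$ satisfies $\|\tilde\vartheta_n-\vartheta_0\|=O_p(r_n)$, where, as in Section 1, $\sqrt n\,r_n\to\infty$.

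**A3:** $\sup_{P,n,j}EZ_n(h_{Mj})^2<\infty$ for each $M$.

The estimator is defined as follows. For a tolerance $b_n>0$, the set

$$C_n=\{\vartheta\in\Theta:D_n(\vartheta)<b_n\}$$

is convex and determined by the data. Let $Q_n$ be the nearest point map of $\mathcal S$ onto its closure, and let $\hat\vartheta_n$ be any point of $C_n$ within $1/n$ of $Q_n\tilde\vartheta_n$. If $C_n$ is empty, use a fixed point of $\Theta$.

**Theorem 4.1.** *Assume A1 and A3, and let $\sqrt n\,s_n\to\infty$. There is a sequence $b_n\to0$, not depending on $\tilde\vartheta_n$, such that with probability tending to one*

$$D_n(\hat\vartheta_n)<b_n,\qquad\|\hat\vartheta_n-\vartheta_0\|\le\|\tilde\vartheta_n-\vartheta_0\|+s_n+1/n.\tag{4.2}$$

*In particular, if A2 also holds and $s_n\le r_n$, then $\hat\vartheta_n$ is an efficient PIE.*

We state the projection step separately, since it is used twice. It needs only that $\Theta$ and $D_n$ be convex.

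**Lemma 4.1.** *Suppose that*

$$\Delta_n:=\inf\{D_n(\vartheta):\vartheta\in\Theta,\ \|\vartheta-\vartheta_0\|\le s_n\}=o_p(1).$$

*Then for some $b_n\to0$, and for every larger sequence, (4.2) holds with probability tending to one.*

**Proof.** Let $b_n^2\ge n^{-1}+\sup_PE(\Delta_n\wedge1)$. The right side tends to $0$, and by Markov's inequality $\Delta_n<b_n$ with probability tending to one. On this event $C_n$ has a point within $s_n$ of $\vartheta_0$. Projection on a closed convex set does not increase distances, so

$$\|Q_n\tilde\vartheta_n-\vartheta_0\|\le\|Q_n\tilde\vartheta_n-Q_n\vartheta_0\|+\|Q_n\vartheta_0-\vartheta_0\|\le\|\tilde\vartheta_n-\vartheta_0\|+s_n.\qquad∎$$

**Proof of Theorem 4.1.** Put $\vartheta^*_M=\vartheta_0+n^{-1/2}\sum_{j\le M}Z_n(h_{Mj})g_{Mj}$. By linearity and (4.1),

$$\sqrt n\,\{\hat\rho(h)-\rho(\vartheta_M^*;h)\}=Z_n(h-\Pi_Mh).$$

By A3, $\sup_PP(\|\vartheta^*_M-\vartheta_0\|>s_n)\to0$ for each fixed $M$, and hence also for $M=M_n\to\infty$ slowly enough. By A1, $D_n(\vartheta^*_{M_n})=o_p(1)$. So $\Delta_n=o_p(1)$, and the lemma applies. ∎

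We turn to densities. Let each $P\in\mathcal P$ have a density $p$ on $\mathbb R^d$, and let $\mathcal H$ be a class of measurable functions with measurable envelope $H$. Take $\mathcal S=L_2(\mathbb R^d)$, and let $\Theta$ be the convex set of probability densities $q\in\mathcal S$ with $\int Hq<\infty$.

Put $\rho(q;h)=\int hq$ and $\hat\rho(h)=P_nh$, the efficient estimator in the nonparametric model. Then $Z_n$ is the empirical process. We assume the following.

**D1:** $\sup_P\|p\|_2<\infty$, and $\sup_PP(H^2\mathbf 1\{H>T\})\to0$ as $T\to\infty$.

**D2:** For each $\varepsilon>0$ there are an integer $N$ and, for each $P$, a map $\pi:\mathcal H\to\mathcal H$ with at most $N$ values, such that

$$\limsup_n\ \sup_P\ E\sup_{h\in\mathcal H}|Z_n(h-\pi h)|\le\varepsilon.$$

Condition D2 is the usual finite approximation form of the Donsker property; see Section 4.2.

**Theorem 4.2.** *In this setting Theorem 4.1 holds with D1 and D2 in place of A1 and A3, and the estimator is a probability density.*

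**Proof.** Fix $\varepsilon$, and let $h_1,\dots,h_N$ be the values of $\pi$. For a finite partition of $\mathbb R^d$, let $\bar f$ be the conditional expectation of $f$ under $P$ given the partition. We first find $\eta>0$, not depending on $P$, and a partition whose cells $B$ satisfy

$$P(B)\ge\eta,\qquad\sum_{i\le N}\|h_i-\bar h_i\|_{L_2(P)}\le\varepsilon.\tag{4.3}$$

Put $\delta=\varepsilon/(3N)$, and choose $T\ge\delta$ with $\sup_PP(H^2\mathbf 1\{H>T\})\le\delta^2$. Round each $h_i\mathbf 1\{H\le T\}$ towards zero to a multiple of $\delta$. The resulting step functions are within $2\delta$ of the $h_i$ in $L_2(P)$, and they generate at most $m=(1+2T/\delta)^N$ cells.

Merge all cells of probability below $\eta=\delta^2/(4T^2m)$ into a most probable cell, giving the step functions the values they have on that cell. Each moves by at most $2T\sqrt{m\eta}=\delta$. Since $\bar h_i$ is the best $L_2(P)$ approximation to $h_i$ that is constant on cells, (4.3) follows.

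Define $q\in\Theta$ by (2.1) for this partition. Since $\operatorname{Var}P_n(B)\le P(B)/n$,

$$E\|q-p\|_2^2\le\|p\|_2^2/(n\eta).$$

So $\|q-p\|_2\le s_n$ with probability tending to one. Also $\int hq=P_n\bar h$ and $P\bar h=Ph$, which gives

$$D_n(q)=\sup_{h\in\mathcal H}|Z_n(h-\bar h)|.$$

Write $f=h-\pi h$, so that $h-\bar h=f-\bar f+(\pi h-\overline{\pi h})$. Given the cells in which $X_1,\dots,X_n$ fall, the conditional mean of $Z_n(f)$ is $Z_n(\bar f)$. Jensen's inequality therefore gives $E\sup_h|Z_n(\bar f)|\le E\sup_h|Z_n(f)|$. Hence

$$ED_n(q)\le2E\sup_h|Z_n(h-\pi h)|+\sum_{i\le N}\|h_i-\bar h_i\|_{L_2(P)}.$$

It follows that $\limsup_n\sup_PE(\Delta_n\wedge1)\le3\varepsilon$. As $\varepsilon$ is arbitrary, Lemma 4.1 applies. ∎

### 4.2. Examples

Empirical process theory enters only here, to check D2.

**4.2.1. Donsker classes.** Let $\mathcal P=\{P\}$, with $p\in L_2$ and $PH^2<\infty$, and let $\mathcal H$ be $P$-Donsker. Write $\sigma_P$ for standard deviation under $P$. By Corollary 2.3.12 of van der Vaart and Wellner (1996), $\mathcal H$ is totally bounded for $\sigma_P$, and

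$$\lim_{\delta\downarrow0}\limsup_nE\sup\{|Z_n(h-h')|:h,h'\in\mathcal H,\ \sigma_P(h-h')<\delta\}=0.$$

So D2 holds with $\pi h$ a nearest point of a fine finite net.

**4.2.2. Bracketing.** Assume D1. Suppose that the bracketing numbers satisfy $N_{[\,]}(u,\mathcal H,L_2(P))\le N(u)$ for all $P\in\mathcal P$, where $\int_0^1\sqrt{\log N(u)}\,du<\infty$.

We use the following inequality (van der Vaart, 1998, Lemma 19.34). Let $\mathcal F$ have envelope $G$, let $Pf^2<\delta^2$ for all $f\in\mathcal F$, and put $\ell(u)^2=1+\log N_{[\,]}(u,\mathcal F,L_2(P))$. Then, for a universal constant $c$,

$$E\sup_{\mathcal F}|Z_n(f)|\le c\int_0^\delta\ell(u)\,du+c\sqrt n\,P\big(G\,\mathbf 1\{G>\sqrt n\,\delta/\ell(\delta)\}\big).$$

Partition $\mathcal H$ into at most $N(\delta/2)$ sets, each inside a $\delta/2$-bracket, and let $\pi$ select one member of each. The class $\mathcal F=\{h-\pi h\}$ has $Pf^2<\delta^2$, envelope $2H$, and bracketing numbers at most $N(u/2)^2$. The first term of the bound is small for small $\delta$. For fixed $\delta$, the second tends to $0$ uniformly in $P$ by D1.

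Thus D2 holds, and under A2 an efficient PIE exists. This gives Theorem 4.2 of BR without their conditions A1, A3 and A4.

**4.2.3. Quadrants.** Let $\mathcal H$ consist of the indicators of $(-\infty,t]$, $t\in\mathbb R^d$. Cut each axis into $k$ intervals of marginal probability $1/k$. This gives $k^d$ brackets of squared $L_2(P)$ size at most $d/k$, so we may take $N(u)=(1+d/u^2)^d$.

Hence, in every dimension and uniformly over any $L_2$-bounded set of densities, any estimator satisfying A2 can be replaced by a probability density with the same rate whose distribution function is within $o_p(n^{-1/2})$ of the empirical one in supremum norm.

## 5. Remarks on the construction

*The tolerance.* Any tolerance that serves in the construction of BR serves in ours. They choose $M_n$ so that $\|\vartheta^*_{M_n}-\vartheta_0\|=o_p(r_n)$, and their condition (4.18) on $b_n$ says that $D_n(\vartheta^*_{M_n})=o_p(b_n)$. At each law where these hold, $\Delta_n<b_n$ with probability tending to one, for $s_n=r_n$. This is all that the proof of Lemma 4.1 uses.

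Countably many null sequences are eventually dominated by a single null sequence. So if a model is a countable union of families on which our assumptions hold, one estimator works at all its laws. For quadrants this covers all square integrable densities at which A2 holds.

*An estimator without a tolerance.* Suppose that $\|\tilde\vartheta_n-\vartheta_0\|\le cr_n$ with probability tending to one, where $cr_n$ is known. Minimize $D_n$, to within $1/n$, over the points of $\Theta$ within $(c+1)r_n$ of $\tilde\vartheta_n$. With probability tending to one the value obtained is at most $\Delta_n+1/n$, for $s_n=r_n$. The result is an efficient PIE even if A1 and A3, or D1 and D2, hold only law by law. With neither a common tolerance nor such a bound, we make no claim that one estimator serves all laws, and the construction of BR does not supply one either.

*Other norms.* If $\mathcal S$ is only a normed space, choose $\hat\vartheta_n\in C_n$ whose distance from $\tilde\vartheta_n$ is within $1/n$ of the infimum. The triangle inequality gives (4.2) with $2\|\tilde\vartheta_n-\vartheta_0\|$ in place of $\|\tilde\vartheta_n-\vartheta_0\|$. Our proof of Theorem 4.1 did not use orthonormality, so an efficient PIE exists under A1–A3 in this case too.
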